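\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rua}{r_{\mathrm{UA}}}
\newcommand{\rsym}{r_{\mathrm{sym}}}
\newcommand{\K}[1]{\|#1\|_{\mathrm{K}}}

\title{Optimal Multigroup Fairness in Ranking with\\ Uncertain Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
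When a ranking is computed from a learned predictor, a small bias in the predictions can turn into a larger bias in the ranking. We determine how large this effect is.
\citet{devic2024} proved that if a predictor over $L$ labels is $\alpha$-multiaccurate, then the \emph{uncertainty aware} (UA) ranking of $n$ sampled individuals has group-level error at most $Ln\alpha$ at each position $k$.
Our main result is that the worst-case error is
\[
\Theta\left(\min\left\{\frac1n,\ L\alpha\sqrt{\frac{n}{k(n+1-k)}}\right\}\right),
\]
with constant $1$ in the upper bound. This gains a factor of $n$ at the ends of the ranking and a factor of order $n^{3/2}$ in the middle. Even the sum of the errors over all positions is at most $2L^2\alpha$. The same bounds hold for multicalibration.
For multiaccuracy, we also identify the worst case up to a factor $1+o(1)$ whenever $L$ is odd or $k\in\{1,n\}$, and show that no ranking function which correctly sorts known labels does better than UA.
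Finally, we address two questions of Devic et al.: we characterize the ranking functions that preserve multiaccuracy, and we give top-$k$ guarantees for arbitrary data sets with correlated labels.
\end{abstract}

\section{Introduction}

A hiring platform rarely knows how well an applicant would do in a job. What it has is a prediction: a distribution over a few ordered labels, such as weak, adequate, and strong. From these predictions, it must produce an ordered list for a recruiter.
The \emph{uncertainty aware} (UA) ranking of \citet{singh2021} does so by drawing one label for each applicant from the predicted distribution, and sorting by the drawn labels.

Predictions cannot be expected to be correct for each applicant, but they can be made nearly unbiased on each of many overlapping groups. This is the promise of multiaccuracy and multicalibration \citep{hebert2018,kim2019}.
\citet{devic2024} showed that UA ranking passes the promise on. If the predictor's bias is at most $\alpha$, then each group's outcome at each position is within $Ln\alpha$ of its outcome under the ground truth, where $L$ is the number of labels and $n$ is the length of the list.
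The quantity being bounded never exceeds $1/n$, however, so this guarantee says something only when $\alpha<1/(Ln^2)$. For a list of 100 applicants and three labels, even a bias of $10^{-4}$ is too large.

A platform that wants to rely on such a guarantee is therefore left with three questions.

\paragraph{Accuracy.} How small does the predictor's bias really have to be, and must it shrink as the list grows?

\paragraph{Choice of ranking function.} Which other ranking functions preserve multiaccuracy, and can one of them do so better than UA?

\paragraph{Independence.} What remains true when applicants are not sampled independently, or when their labels are correlated?

\subsection{Our Contributions}

We keep the model, the hypotheses, and the error measure of \citet{devic2024}, which we recall in Section~\ref{sec:prelim}. Our starting point (Section~\ref{sec:curves}) is that a group's outcomes at all positions, and for all $n$, are determined by a single monotone curve.

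In Section~\ref{sec:main}, we use this curve to prove our main result, Theorem~\ref{thm:main}. Table~\ref{tab:compare} compares it with the earlier guarantee. In the example above, it shows that the probability that a given group holds the first position is correct to within $0.02$, and the probability that it holds the fiftieth to within $0.004$. The theorem is stated in terms of the predictor's bias on intervals of labels. In those terms, the first and third bounds of the table do not depend on $L$ either.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Error of a group & \citet{devic2024} & Theorem~\ref{thm:main}\\
\midrule
At position $k$ & $Ln\alpha$ & $L\alpha\sqrt{n/(k(n+1-k))}\le L\alpha$\\
Summed in absolute value over all positions & $Ln^2\alpha$ & $2L^2\alpha$\\
For membership in the top $k$ & $Lnk\alpha$ & $L\alpha$\\
\bottomrule
\end{tabular}
\caption{Guarantees for UA ranking under the same hypotheses. The last two entries of the middle column come from summing the first.}
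\label{tab:compare}
\end{table}

We then show (Section~\ref{sec:lower}) that these bounds are tight. The worst case at position $k$ is governed by the largest mass that a $\mathrm{Beta}(k,n+1-k)$ distribution puts on a short interval. Our upper and lower bounds match up to a constant factor for all parameters. Their ratio tends to $1$ as $n\to\infty$, except for even $L$ and $1<k<n$, where a factor of at most $L/(L-1)$ remains. Moreover, UA is exactly minimax optimal among ranking functions that correctly sort known labels.

The last two sections take up the open questions of \citet{devic2024}. In Section~\ref{sec:char}, we prove that an anonymous ranking function preserves multiaccuracy if and only if it can be implemented by first sampling labels from the predictions. Hence UA is the only such function that correctly sorts known labels. In Section~\ref{sec:dependent}, we drop all independence assumptions. The top-$k$ guarantee survives with one additional term, which cannot be removed.

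\subsection{Related Work}

\paragraph{Fairness in Ranking.}
The closest work is that of \citet{devic2024}, whose main theorem we restate as Theorem~\ref{thm:old}. We know of no later improvement to it, and of no earlier lower bound on the multigroup error of UA. Their proof separates the error in an individual's own label from the error in the labels of the $n-1$ competitors, and pays for each competitor. We keep their observation that a sampled competitor behaves like a draw from the average prediction, but we account for all competitors at once, through the individual's quantile in the population.
UA rankings and their axiomatic justification are due to \citet{singh2021}. \citet{dwork2019} connect multicalibration to deterministic rankings of a population.

\paragraph{Calibration and Decisions.}
\citet{dwork2023} ask for which transformations of a single individual's true probability one can learn an indistinguishable predictor. Their criterion is closeness to an affine map, and it rests on the impossibility of telling an uncertain ground truth from a certain one. Theorem~\ref{thm:char} is an $n$-individual analogue that uses the same idea, together with the polynomial argument by which \citet{halmos1946} proved the uniqueness of symmetric unbiased estimators. Its easy direction is a standard hybrid argument, of the kind used for outcome indistinguishability \citep{dwork2021}. That argument alone gives an $O(L\alpha)$ bound at each position, but it gives neither the dependence on $k$ nor the last two rows of Table~\ref{tab:compare}.
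\citet{colini2025} feed multicalibrated predictions to matching algorithms; their objective is the weight of the matching, whereas ours is the outcome of each group. For the cost of learning multicalibrated predictors, see \citet{collina2026}.

\paragraph{Order Statistics.}
Our tools are classical. We use the randomized quantile transform \citep{ruschendorf2009} and the interval discrepancy of \citet{kuiper1960}. The integral formula in Proposition~\ref{prop:curve} is the usual formula for a concomitant of an order statistic \citep{david2003}. The curve in it is a reparametrized ROC curve between a group and its complement; \citet{kallus2019} use related cross-group curves to audit risk scores.

\paragraph{Stability in Rankings.}
\citet{liang2025} and \citet{campbell2026} study the stability of rankings under changes to the data, in models different from ours. Stability plays no part in our proofs, but we recover it as a consequence of preserving multiaccuracy (Corollary~\ref{cor:unique}).

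\section{Notation and Preliminaries}
\label{sec:prelim}

Throughout, $n,L\ge2$, vectors are bold, and all sets and functions are measurable. Individuals come from a domain $\X$ with distribution $\D$. Labels lie in $[L]=\{1,\dots,L\}$, and larger labels are better. Position $1$ is the best position. For a label vector $\bm\lambda\in[L]^n$, we write $N^{\ell}$, $N^{>\ell}$ and $N^{\ge\ell}$ for the number of entries equal to, greater than, and at least $\ell$. The length of an interval $I$ is $|I|$. Matrix norms are entry-wise.

\subsection{Predictors}

A \emph{predictor} is a map $f:\X\to\Delta_L$, where $\Delta_L$ is the set of distributions on $[L]$. The ground truth is a predictor $f^*$. The \emph{bias} of $f$ on a set $S\subseteq\X$ is the vector
\[
\bm e_S=\E_{x\sim\D}\big[\1_{x\in S}\,(f^*(x)-f(x))\big],
\]
whose entries sum to zero.

\begin{definition}[Multiaccuracy and Multicalibration \citep{hebert2018,kim2019}]
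Let $\cC$ be a collection of subsets of $\X$. The predictor $f$ is \emph{$(\cC,\alpha)$-multiaccurate} if $\|\bm e_S\|_\infty\le\alpha$ for all $S\in\cC$.
For $1/\delta$ an integer, a \emph{cell} is a set $B=\{x: f(x)_\ell\in[j_\ell\delta,(j_\ell+1)\delta)\text{ for all }\ell\}$ with $j_1,\dots,j_L\in\{0,\dots,1/\delta-1\}$.\footnote{We take the last interval to include $1$, so that the cells partition $\X$. Theorem~\ref{thm:main} holds under either convention.}
The predictor is \emph{$(\cC,\alpha,\delta)$-multicalibrated} if $\|\bm e_{S\cap B}\|_\infty\le\alpha$ for all $S\in\cC$ and all cells $B$.
\end{definition}

Because labels are ordered, we measure bias in the Kuiper norm $\K{\bm e}=\max_{a\le b}|\sum_{\ell=a}^b e_\ell|$. If the entries of $\bm e$ sum to zero, the sums over an interval and over its complement have the same absolute value. One of these two sets has at most $\lfloor L/2\rfloor$ elements, so
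\begin{equation}\label{eq:kuiper}
\K{\bm e}\le\lfloor L/2\rfloor\cdot\|\bm e\|_\infty .
\end{equation}

\subsection{Rankings and Ranking Functions}

A \emph{ranking function} $r$ maps an $n\times L$ matrix $P$ with rows $\bm p_1,\dots,\bm p_n\in\Delta_L$ to a doubly stochastic $n\times n$ matrix. The entry $r(P)_{i,k}$ is the probability that individual $i$ gets position $k$. We call $r$ \emph{anonymous} if permuting the rows of $P$ permutes the rows of $r(P)$ in the same way. For $\bm x\in\X^n$, the matrix with rows $f(x_i)$ is $f(\bm x)$.

\begin{definition}[Uncertainty Aware Ranking \citep{singh2021,devic2024}]
The ranking function $\rua$ draws $\lambda_i\sim\bm p_i$ independently for $i\in[n]$, and sorts the individuals by decreasing label, breaking ties uniformly at random.
\end{definition}

The \emph{error} of $r$ for a set $S$ at position $k$ is
\[
\err^r_k(S)=\E_{\bm x\sim\D^n,\ i\sim\mathrm{Unif}([n])}\Big[\1_{x_i\in S}\cdot\big(r(f^*(\bm x))_{i,k}-r(f(\bm x))_{i,k}\big)\Big].
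\]
We omit the superscript when $r=\rua$. Note that $n\cdot\err^r_k(S)$ is the difference, between $f^*$ and $f$, in the probability that position $k$ is held by a member of $S$. The result that we improve is the following.

\begin{theorem}[{\citealp[Theorem 16 of the arXiv version]{devic2024}}]\label{thm:old}
Let $\X\in\cC$, $S\in\cC$ and $k\in[n]$.
\begin{enumerate}
\item[(a)] If $f$ is $(\cC,\alpha)$-multiaccurate, then $|\err_k(S)|\le Ln\alpha$.
\item[(b)] If $f$ is $(\cC,\alpha,\delta)$-multicalibrated and $(\{\X\},\alpha)$-multiaccurate, then $|\err_k(S\cap B)|\le Ln\alpha$ for every cell $B$.
\end{enumerate}
\end{theorem}

\section{Quantiles and Rankings}
\label{sec:curves}

We first describe where a group sits within the whole population. We then describe which part of the population a given position draws from.

\subsection{The Curve of a Group}

Let $\mu$ be the distribution of a pair $(s,\lambda)\in\{0,1\}\times[L]$, where $s$ indicates membership in a group. Let $\xi$ be uniform on $[0,1]$ and independent of the pair. Set $Z=L-\lambda+\xi$, so that smaller values of $Z$ are better and $\xi$ breaks ties. For $t\in[0,L]$ and $u\in[0,1]$, define
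\[
F(t)=\PP[Z\le t],\qquad A(t)=\PP[s=1,\ Z\le t],\qquad G(u)=\PP[s=1,\ F(Z)\le u].
\]
The functions $F$ and $A$ are continuous and linear between consecutive integers. At an integer $j$, they equal $\PP[\lambda>L-j]$ and $\PP[s=1,\lambda>L-j]$. We call $G$ the \emph{curve} of $\mu$: the value $G(u)$ is the group's mass within the best $u$ fraction of the population.

The \emph{curve of $S$ under $f$} is the curve of the law of $(\1_{x\in S},\lambda)$, where $x\sim\D$ and $\lambda\sim f(x)$. It determines the group's outcomes through the Bernstein polynomials
\[
b_k(u)=\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k},\qquad k\in[n].
\]

\begin{proposition}\label{prop:curve}
Curves have the following properties.
\begin{enumerate}
\item $G$ is nondecreasing and $1$-Lipschitz, $G(0)=0$, and $G(F(t))=A(t)$ for all $t$.
\item Divide $[0,1]$ into consecutive intervals of lengths $\PP[\lambda=L],\dots,\PP[\lambda=1]$. On the interval of a label $\ell$ of positive probability, $G$ is linear with slope $\PP[s=1\mid\lambda=\ell]$.
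\item If $G$ and $G^*$ are the curves of $S$ under $f$ and $f^*$, and $H=G^*-G$, then
\begin{equation}\label{eq:rep}
\err_k(S)=\int_0^1 b_k(u)\,H'(u)\,du .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Since $F$ is the continuous distribution function of $Z$, the quantile $V=F(Z)$ is uniform on $[0,1]$. Hence $G(0)=0$ and $0\le G(v)-G(u)\le v-u$ for $u\le v$. The event $\{Z\le t\}$ is contained in $\{V\le F(t)\}$, and both have probability $F(t)$. They thus agree up to a null set, which gives $G(F(t))=A(t)$.

For the second part, note that on $[L-\ell,L-\ell+1]$, the functions $F$ and $A$ are linear with slopes $\PP[\lambda=\ell]$ and $\PP[s=1,\lambda=\ell]$. Now apply $G(F(t))=A(t)$.

For the third part, draw i.i.d.\ triples $(x_j,\lambda_j,\xi_j)$ for $j\in[n]$, with $x_j\sim\D$ and $\lambda_j\sim f(x_j)$. Given $\bm x$, sorting by increasing $Z_j$ implements $\rua(f(\bm x))$. The $V_j=F(Z_j)$ are almost surely distinct and $F$ is nondecreasing, so sorting by $V_j$ gives the same order. Condition on $x_i$ and on $V_i=u$. Individual $i$ gets position $k$ when exactly $k-1$ of the other $n-1$ independent uniform quantiles are below $u$, which has probability $b_k(u)$. Therefore
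\[
\E\big[\1_{x_i\in S}\cdot\rua(f(\bm x))_{i,k}\big]=\E\big[\1_{x_i\in S}\cdot b_k(V_i)\big]=\int_0^1b_k(u)\,G'(u)\,du .
\]
Subtracting this from the same identity for $f^*$ gives \eqref{eq:rep}.
\end{proof}

\subsection{The Concentration of a Position}

The function $n\,b_k$ is the density of the $\mathrm{Beta}(k,n+1-k)$ distribution, which is the law of the quantile of the individual in position $k$. Our bounds use its L\'evy concentration function $Q_{n,k}$ and a scale factor $\kappa_{n,k}$:
\[
Q_{n,k}(\eta)=\max_{\substack{\text{intervals }J\subseteq[0,1]\\ |J|\le\eta}}\ n\int_J b_k(u)\,du,
\qquad\qquad
\kappa_{n,k}=\sqrt{\frac{n}{k(n+1-k)}}\le1 .
\]
We need the following standard facts, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:beta}
Let $\beta=\max_{u\in[0,1]} b_k(u)$ and $I_y=\{u\in[0,1]:b_k(u)\ge y\}$ for $y\in[0,\beta]$.
\begin{enumerate}
\item Each $I_y$ is an interval, and $Q_{n,k}(\eta)=n\int_0^\beta\min\{\eta,|I_y|\}\,dy$. In particular, $Q_{n,k}$ is nondecreasing and concave, with $Q_{n,k}(0)=0$.
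\item $Q_{n,k}(\eta)\le\min\{1,\ n\kappa_{n,k}\eta\}$.
\item For $\eta>0$, we have $Q_{n,k}(\eta)\ge1-1/(n\eta^2)$ and $Q_{n,k}(\eta)\ge\frac34\min\{1,\ n\kappa_{n,k}\eta/4\}$.
\end{enumerate}
\end{lemma}

\section{Multigroup Fairness Guarantees}
\label{sec:main}

This section contains our main result. It holds for an arbitrary set $S$, so multiaccuracy and multicalibration need no separate treatment.

\subsection{Group-wise Accuracy Guarantees}

\begin{theorem}\label{thm:main}
Let $\D$, $f$, $f^*$ and $S\subseteq\X$ be arbitrary, and let $\eta_S=\K{\bm e_S}+\K{\bm e_\X}$.
\begin{enumerate}
\item For every position $k$,
\[
|\err_k(S)|\ \le\ \frac{Q_{n,k}(\eta_S)}{n}\ \le\ \min\left\{\frac1n,\ \eta_S\sqrt{\frac{n}{k(n+1-k)}}\right\}.
\]
\item $\sum_{k=1}^n|\err_k(S)|\le(2L-1)\,\eta_S$.
\item For all position weights $1\ge w_1\ge\dots\ge w_n\ge0$, we have $\big|\sum_{k=1}^n w_k\err_k(S)\big|\le\eta_S$.
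\end{enumerate}
Under hypothesis (a) of Theorem~\ref{thm:old}, $\eta_S\le2\lfloor L/2\rfloor\alpha\le L\alpha$ for all $S\in\cC$. Under hypothesis (b), the same bound holds for $\eta_{S\cap B}$, for all $S\in\cC$ and all cells $B$.
\end{theorem}

The weights in Part 3 include membership in the top $k$, as well as the DCG weights $w_k=1/\log_2(1+k)$.

The proof rests on the next lemma. The slopes of a curve are ratios of probabilities, and a tiny bias can change them from $0$ to $1$. The lemma says that the curve itself nonetheless moves very little.

\begin{lemma}\label{lem:key}
Let $(F,A,G)$ and $(F^*,A^*,G^*)$ belong to any two distributions on $\{0,1\}\times[L]$, and let $H=G^*-G$.
\begin{enumerate}
\item Whenever $F(t)=u$, there is a $\theta\in[0,1]$ with $H(u)=(A^*-A)(t)-\theta\cdot(F^*-F)(t)$.
\item If $G$ and $G^*$ are the curves of $S$ under $f$ and $f^*$, then every interval $I\subseteq[0,1]$ satisfies
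\[
\left|\int_I H'(u)\,du\right|\le\min\{\eta_S,|I|\}.
\]
\end{enumerate}
\end{lemma}

The proof of Lemma~\ref{lem:key} is in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be as in \eqref{eq:rep}. Let $\phi:[0,1]\to[0,\infty)$ be a continuous function whose superlevel sets $\{\phi\ge y\}$ are intervals. Write $\phi(u)=\int_0^{\max\phi}\1_{\phi(u)\ge y}\,dy$. Fubini's theorem and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:layer}
\left|\int_0^1\phi(u)H'(u)\,du\right|
=\left|\int_0^{\max\phi}\!\!\int_{\{\phi\ge y\}}H'(u)\,du\,dy\right|
\le\int_0^{\max\phi}\min\big\{\eta_S,\,|\{\phi\ge y\}|\big\}\,dy .
\end{equation}

For Part 1, take $\phi=b_k$. The left side of \eqref{eq:layer} is $|\err_k(S)|$ by \eqref{eq:rep}. The right side is $Q_{n,k}(\eta_S)/n$ by the first part of Lemma~\ref{lem:beta}. The second part of that lemma gives the remaining inequality.

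For Part 2, use $b_k\ge0$ and $\sum_kb_k=1$ in \eqref{eq:rep} to get $\sum_k|\err_k(S)|\le\int_0^1|H'(u)|\,du$. By Proposition~\ref{prop:curve}, each of $G$ and $G^*$ has at most $L-1$ breakpoints in $(0,1)$. So $[0,1]$ splits into at most $2L-1$ intervals on which $H$ is linear. On each such interval $I$, Lemma~\ref{lem:key} gives $\int_I|H'|=|\int_IH'|\le\eta_S$.

For Part 3, take $\phi=\sum_kw_kb_k$. Then $\phi(u)=\E[w_{1+Y}]$ for $Y\sim\mathrm{Bin}(n-1,u)$. Since $Y$ is stochastically increasing in $u$, the function $\phi$ is nonincreasing, and its values lie in $[0,1]$. Thus \eqref{eq:layer} applies, and its right side is at most $\eta_S$.

Finally, hypothesis (a) bounds $\|\bm e_S\|_\infty$ and $\|\bm e_\X\|_\infty$ by $\alpha$, and hypothesis (b) bounds $\|\bm e_{S\cap B}\|_\infty$ and $\|\bm e_\X\|_\infty$ by $\alpha$. In both cases, \eqref{eq:kuiper} gives the claim.
\end{proof}

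\subsection{Summing over Calibration Cells}

A predictor can have exponentially many cells in $L$, and calibration error is often summed over them. In such a sum, the bias on the whole population does not have to be paid once per cell.

\begin{corollary}
For every $S\subseteq\X$ and $k\in[n]$, with sums taken over all cells $B$,
\[
\sum_B|\err_k(S\cap B)|\le\kappa_{n,k}\cdot\Big(2\K{\bm e_\X}+\sum_B\K{\bm e_{S\cap B}}\Big).
\]
\end{corollary}

\begin{proof}
Let $S^+$ be the union of the sets $S\cap B$ with positive error, and let $S^-=S\setminus S^+$. Error and bias are both additive over disjoint sets, so the left side is $|\err_k(S^+)|+|\err_k(S^-)|$. Apply Theorem~\ref{thm:main} to $S^+$ and $S^-$, and then the triangle inequality for $\K{\cdot}$.
\end{proof}

\section{Optimality of the Guarantees}
\label{sec:lower}

We next show that neither a different ranking function nor a better analysis can substantially improve Theorem~\ref{thm:main}. For $\alpha>0$, let $W_k(r,\alpha)$ be the supremum of $|\err_k^r(S)|$ over all \emph{instances} $(\X,\D,f,f^*,S)$ in which $f$ is $(\{S,\X\},\alpha)$-multiaccurate. It is nondecreasing in $\alpha$.

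\subsection{Uncertainty Aware Ranking is Minimax Optimal}

A ranking function that ignores its input has error zero, so some requirement is needed. We ask only for correct behavior when there is no uncertainty. Let $\bm\chi_\ell\in\Delta_L$ be the point mass on $\ell$, and for $\bm\lambda\in[L]^n$, let $P_{\bm\lambda}$ have rows $\bm\chi_{\lambda_1},\dots,\bm\chi_{\lambda_n}$.

\begin{definition}
A ranking function $r$ \emph{sorts known labels} if, for all $\bm\lambda$, $i$ and $k$, the entry $r(P_{\bm\lambda})_{i,k}$ is zero unless $N^{>\lambda_i}<k\le N^{\ge\lambda_i}$.
\end{definition}

Sorting by expected label is an example, under any rule for ties. For any $r$, let $\rsym$ be the ranking function that presents the individuals to $r$ in a uniformly random order. It is anonymous, and it equals $r$ if $r$ is anonymous. Since $\D^n$ is invariant under permutations, $r$ and $\rsym$ have the same errors on every instance.

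\begin{proposition}\label{prop:minimax}
If $r$ sorts known labels, then $\rsym(P_{\bm\lambda})=\rua(P_{\bm\lambda})$ for all $\bm\lambda$. Furthermore, $W_k(r,\alpha)\ge W_k(\rua,\alpha)$ for all $k$ and $\alpha$.
\end{proposition}

\begin{proof}
In $\rsym(P_{\bm\lambda})$, a column $k$ with $N^{>\ell}<k\le N^{\ge\ell}$ is supported on the $N^\ell$ individuals with label $\ell$. Their entries are equal by anonymity, and they sum to $1$. So each is $1/N^\ell$, as under $\rua$.

Now take any instance. Draw $x\sim\D$, and then $\lambda\sim f(x)$ and $\lambda^*\sim f^*(x)$ independently. Form a new instance whose individuals are the triples $(s,\lambda,\lambda^*)$ with $s=\1_{x\in S}$, under the induced distribution. Its group is $\{s=1\}$, its predictor is $\bm\chi_\lambda$, and its ground truth is $\bm\chi_{\lambda^*}$. The two biases and the two curves are unchanged, so by \eqref{eq:rep} the error of $\rua$ is unchanged. Every input matrix in the new instance has the form $P_{\bm\lambda}$, so there $r$, $\rsym$ and $\rua$ have the same error.
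\end{proof}

\subsection{A Matching Lower Bound at Every Position}

\begin{theorem}\label{thm:lower}
Let $L'=2\lfloor L/2\rfloor$ if $k\in\{1,n\}$, and $L'=L-1$ otherwise. For all $n,L\ge2$, $k\in[n]$ and $\alpha>0$,
\[
(1-3n^{-1/3})\cdot Q_{n,k}(L'\alpha)\ \le\ n\cdot W_k(\rua,\alpha)\ \le\ Q_{n,k}\big(2\lfloor L/2\rfloor\alpha\big).
\]
Moreover, $W_k(\rua,\alpha)=\Theta(\min\{1/n,\ L\alpha\kappa_{n,k}\})$, with absolute constants.
\end{theorem}

The two arguments of $Q_{n,k}$ coincide when $L$ is odd or $k\in\{1,n\}$. In the remaining cases, concavity shows that the two values of $Q_{n,k}$ differ by a factor of at most $L/(L-1)$.

The idea is to pick the window of quantiles that position $k$ is most likely to draw from. We fill this window with members of $S$ under $f$, and with non-members under $f^*$.

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds, we first describe a family of instances.

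Let $m=\lfloor(L-1)/2\rfloor$ and $m'=L-1-m$, so that $m'\in\{m,m+1\}$ and $m'\ge1$. Let $\eta=(m+m')\alpha=(L-1)\alpha$. Let $\bm h=\bm\chi_L$, let $\bm c$ be uniform on the next $m$ labels, and let $\bm d$ be uniform on the $m'$ worst labels. For $u\ge0$ with $u+\eta+m\alpha\le1$, consider the following five types of individuals. Types of mass zero are omitted, so $\bm c$ is not needed when $m=0$.
\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
Type & Mass & In $S$ & $f^*$ & $f$\\
\midrule
1 & $u$ & no & $\bm h$ & $\bm h$\\
2 & $(m'-m)\alpha$ & no & $\bm h$ & $\bm d$\\
3 & $2m\alpha$ & no & $\bm c$ & $\bm d$\\
4 & $m\alpha$ & yes & $\bm d$ & $\bm c$\\
5 & $1-u-\eta-m\alpha$ & yes & $\bm d$ & $\bm d$\\
\bottomrule
\end{tabular}
\end{center}
The biases are $\bm e_S=m\alpha(\bm d-\bm c)$ and $\bm e_\X=(m'-m)\alpha\bm h+m\alpha\bm c-m'\alpha\bm d$. All of their entries have absolute value at most $\alpha$, so $f$ is $(\{S,\X\},\alpha)$-multiaccurate.

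By Proposition~\ref{prop:curve}, the slope of $G^*$ is $0$ on $(0,u+\eta)$ and $1$ afterwards. The slope of $G$ is $0$ on $(0,u)$, then $1$ on $(u,u+m\alpha)$, and $1-\eta/(1-u-m\alpha)$ afterwards. So \eqref{eq:rep} gives
\begin{equation}\label{eq:instance}
-\err_k(S)=\int_u^{u+\eta}b_k(v)\,dv-\frac{\eta}{1-u-m\alpha}\int_{u+m\alpha}^1b_k(v)\,dv .
\end{equation}

Next, we choose $u$. Suppose that $\eta\le1/2$, and let the interval $[u,u+\eta]$ attain $Q_{n,k}(\eta)$. Reversing the order of the labels shows that $W_k(\rua,\alpha)=W_{n+1-k}(\rua,\alpha)$, and we have $b_{n+1-k}(v)=b_k(1-v)$. We may therefore assume that $u+\eta/2\le1/2$. Since $m\alpha\le\eta/2$, this gives $u+m\alpha\le1/2$ and $u+\eta+m\alpha\le1$. As $\int_0^1 nb_k=1$, Equation~\eqref{eq:instance} yields
\begin{equation}\label{eq:additive}
n\cdot W_k(\rua,\alpha)\ge Q_{n,k}(\eta)-2\eta\qquad\text{whenever }\eta\le1/2 .
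\end{equation}
If $k=1$, the best interval has $u=0$. For even $L$, we can then take $m=m'=L/2$ instead, with $\bm c$ uniform on the best $L/2$ labels. Types 1 and 2 have mass zero, so $\bm h$ is not used, and the same calculation gives \eqref{eq:additive} with $\eta=L\alpha$. The case $k=n$ is symmetric. Thus \eqref{eq:additive} holds with $\eta=L'\alpha$ in all cases.

We now turn the additive loss into a multiplicative one. Let $\eta_0=n^{-1/3}$. We may assume that $\eta_0<1/3$, as the claimed bound is otherwise trivial. Lemma~\ref{lem:beta} gives $Q_{n,k}(\eta_0)\ge1-\eta_0\ge2/3$. If $\eta\le\eta_0$, then concavity gives $Q_{n,k}(\eta)\ge2\eta/(3\eta_0)$, so the right side of \eqref{eq:additive} is at least $(1-3\eta_0)Q_{n,k}(\eta)$. If $\eta>\eta_0$, we apply \eqref{eq:additive} with the smaller bias $\eta_0/L'$, and get $nW_k(\rua,\alpha)\ge1-3\eta_0\ge(1-3\eta_0)Q_{n,k}(\eta)$. This proves the displayed lower bound.

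It remains to prove the lower bound in the $\Theta(\cdot)$ statement. For $n\ge64$, we have $1-3\eta_0\ge1/4$, and it follows from the last inequality in Lemma~\ref{lem:beta} and $L'\ge L/2$. For $n<64$, assume by symmetry that $k\le(n+1)/2$. Use \eqref{eq:instance} with $\eta=(L-1)\alpha\le1/3$ and with $u=(k-1)/(n-1)\le1/2$, the unique maximizer of $b_k$. As $\eta\to0$,
\[
\frac{-\err_k(S)}{\eta}\ \longrightarrow\ b_k(u)-\frac1{1-u}\int_u^1b_k(v)\,dv\ >\ 0 .
\]
The convergence is uniform in $L$, because $0\le m\alpha\le\eta/2$. Only finitely many pairs $(n,k)$ are involved, and $W_k$ is monotone in $\alpha$. So $W_k(\rua,\alpha)\ge c\min\{1,(L-1)\alpha\}$ for an absolute constant $c>0$, which suffices.
\end{proof}

The same instances settle the order of the error of UA under multicalibration. Each cell is a union of some of the level sets $\{1\}$, $\{4\}$ and $\{2,3,5\}$ of $f$, whose biases are $\bm0$, $\bm e_S$ and $\bm e_\X-\bm e_S$, and type 5 alone has bias $\bm 0$. Hence $f$ is $(\{S,\X\},2\alpha,\delta)$-multicalibrated for every $\delta$. The set $S$ meets at most two cells, so one of them carries at least half of its error.

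\subsection{Lower Bounds over Many Positions}

The other two parts of Theorem~\ref{thm:main} also have the right order for long lists and small biases.

\begin{proposition}
In each of the following cases, there is an instance in which $f$ is $(\{S,\X\},\alpha)$-multiaccurate and the stated inequality holds.
\begin{enumerate}
\item If $4$ divides $L$ and $\alpha\le4/L^2$, then $\liminf_{n\to\infty}\sum_k|\err_k(S)|\ge L^2\alpha/8$.
\item If $\eta=(L-1)\alpha\le1/2$, then $\lim_{n\to\infty}\big|\sum_{k\le\eta n}\err_k(S)\big|\ge\eta(1-\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, let $L=4m$, and let all predictions be point masses. Under $f$, each label has mass $1/L$. Let $S$ consist of the individuals holding every second one of the middle $2m$ labels. Obtain $f^*$ by moving mass $\alpha$ from each of the worst $m$ labels to a different one of the best $m$ labels. Then $\bm e_S=\bm0$ and $\|\bm e_\X\|_\infty=\alpha$. The slope of $G$ is the indicator of $m$ intervals of length $1/L$, separated by gaps of length $1/L$. The slope of $G^*$ is its shift by $m\alpha\le1/L$. Hence $\int_0^1|H'|=2m^2\alpha=L^2\alpha/8$.

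Let $\phi:[0,1]\to[-1,1]$ be continuous. By Bernstein's approximation theorem, $\sum_k\phi(\frac{k-1}{n-1})b_k\to\phi$ uniformly. So \eqref{eq:rep} gives $\liminf_n\sum_k|\err_k(S)|\ge\int_0^1\phi H'$. The supremum of the right side over $\phi$ is $\int_0^1|H'|$.

For the second part, use \eqref{eq:instance} with $u=0$. By the law of large numbers, $\sum_{k\le\eta n}b_k(v)\to\1_{v<\eta}$ for $v\ne\eta$. By bounded convergence, the limit in question is $\eta-\eta(\eta-m\alpha)/(1-m\alpha)\ge\eta-\eta^2$.
\end{proof}

\section{Ranking Functions that Preserve Multiaccuracy}
\label{sec:char}

\citet{devic2024} ask which ranking functions inherit the guarantees of a multiaccurate predictor. They also ask whether the linearity used in their proof, which they call individual interpolation, is necessary. We show that the following form of linearity is both necessary and sufficient.

\begin{definition}
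A ranking function $r$ is a \emph{sampling rule} if $r(P)=\E[r(P_{\bm\lambda})]$ for all $P$, where the labels $\lambda_i\sim\bm p_i$ are independent. Equivalently, $r$ is affine in each row of $P$.
\end{definition}

On a finite domain, call $f$ \emph{perfectly calibrated on $S$} if $\bm e_{S\cap f^{-1}(\bm p)}=\bm0$ for every $\bm p\in\Delta_L$. This implies multiaccuracy and multicalibration on $S$ with $\alpha=0$.

\begin{theorem}\label{thm:char}
For a ranking function $r$, the following are equivalent.
\begin{enumerate}
\item $\rsym$ is a sampling rule.
\item For all $\alpha\ge0$ and $k$, we have $|\err^r_k(S)|\le\frac32L\alpha$ whenever $f$ is $(\{S,\X\},\alpha)$-multiaccurate.
\item For all $k$, we have $\err^r_k(S)=0$ whenever $\X$ is finite and $f$ is perfectly calibrated on both $S$ and $\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $r$ and $\rsym$ have the same errors, we may assume that $r$ is anonymous.

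Assume (1). Draw $\bm x\sim\D^n$ and $\lambda_i\sim f(x_i)$, and let $s_i=\1_{x_i\in S}$. The probability that a member of $S$ holds position $k$ under $f$ is $\E[\sum_is_i\,r(P_{\bm\lambda})_{i,k}]$. This is the expectation of a $[0,1]$-valued function of $n$ i.i.d.\ pairs $(s_i,\lambda_i)$. Replacing $f$ by $f^*$ changes the law of one pair by
\[
\tfrac12\big(\|\bm e_S\|_1+\|\bm e_\X-\bm e_S\|_1\big)\le\tfrac32L\alpha
\]
in total variation distance. Replacing the pairs one at a time gives $n|\err^r_k(S)|\le n\cdot\frac32L\alpha$, which is (2). Statement (3) follows from (2) with $\alpha=0$.

Now assume (3). Let $\bar r(P)=\E[r(P_{\bm\lambda})]$ with independent $\lambda_i\sim\bm p_i$. This ranking function is anonymous, and we must show that $\psi=\bar r-r$ vanishes. Fix $P$, $i$ and $k$. For a probability vector $\bm\pi$ on $[n]$ with positive entries, define an instance by
\[
\X=[n]\times[L],\qquad\D(j,\ell)=\pi_j\,p_{j,\ell},\qquad f(j,\ell)=\bm p_j,\qquad f^*(j,\ell)=\bm\chi_\ell,\qquad S=\{i\}\times[L].
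\]
On each set $\{j\}\times[L]$, the predictor is constant and has zero bias. So it is perfectly calibrated on $S$ and on $\X$.

Given the first coordinates $j_1,\dots,j_n$ of the sampled individuals, the expectation of $r(f^*(\bm x))$ is $\bar r(\bm p_{j_1},\dots,\bm p_{j_n})$. By anonymity, the random index in the definition of the error can be fixed to $i$. Therefore
\[
0=\err^r_k(S)=\sum_{\bm j\in[n]^n:\ j_i=i}\pi_{j_1}\cdots\pi_{j_n}\cdot\psi(\bm p_{j_1},\dots,\bm p_{j_n})_{i,k}.
\]
The right side is a homogeneous polynomial in $\bm\pi$. It vanishes on all positive probability vectors, hence on the positive orthant, hence identically. Its coefficient of $\pi_1\pi_2\cdots\pi_n$ is a sum over the permutations $\bm j$ that fix $i$. By anonymity, this coefficient equals $(n-1)!\cdot\psi(P)_{i,k}$. So $\psi(P)_{i,k}=0$, proving (1).
\end{proof}

There is thus no intermediate behavior: either the error is always at most $\frac32L\alpha$, or it is nonzero for some perfectly calibrated predictor. For example, Plackett--Luce ranking by expected label is of the second kind when $n=L=2$, since the probability of coming first is then a logistic function of the predictions.

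Following \citet{devic2024}, call $r$ \emph{$\gamma$-stable} if $\|r(P)-r(P')\|_\infty\le\gamma\|P-P'\|_1$ for all $P,P'$.

\begin{corollary}\label{cor:unique}
Every anonymous ranking function that satisfies the conditions of Theorem~\ref{thm:char} is $\frac12$-stable. Exactly one of these functions sorts known labels, namely $\rua$.
\end{corollary}

\begin{proof}
Each entry of a sampling rule is the expectation of a $[0,1]$-valued function of $\bm\lambda$. The laws of $\bm\lambda$ under $P$ and $P'$ are within total variation distance $\sum_i\frac12\|\bm p_i-\bm p_i'\|_1$, which gives stability. A sampling rule is determined by its values on the matrices $P_{\bm\lambda}$. If it is anonymous and sorts known labels, these values are those of the sampling rule $\rua$, by Proposition~\ref{prop:minimax}.
\end{proof}

\citet{devic2024} showed that $\rua$ is $1$-stable, and that for $L\ge3$ it is not $\gamma$-stable for any $\gamma<\frac12$. Their lower bound is therefore exact.

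\section{Arbitrary Data Sets and Correlated Labels}
\label{sec:dependent}

Applicants may come from a fixed pool, and their labels may share a common cause, such as the school they attended. We now allow for both.

Let $\bm x$ be an arbitrary random vector in $\X^n$, possibly a fixed one, and let $\D$ be the law of $x_i$ for a uniformly random $i$. Biases are measured with respect to this $\D$. Let $\bm\lambda$ and $\bm\lambda^*$ be random label vectors such that, given $x_i$, the label $\lambda_i$ has law $f(x_i)$ and the label $\lambda_i^*$ has law $f^*(x_i)$. The joint law is otherwise unrestricted. In particular, the platform may draw $\bm\lambda$ independently, as $\rua$ does, while the true labels $\bm\lambda^*$ are correlated.

Let $T_k$ be the number of members of $S$ in the first $k$ positions when individuals are sorted by $\bm\lambda$, with ties broken uniformly. We measure the fluctuation of the label counts of $\bm\lambda$ by
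\[
\sigma=\frac1n\max_{\ell}\ \E\big|N^{\ge\ell}-\E N^{\ge\ell}\big| .
\]
Define $T_k^*$ and $\sigma^*$ from $\bm\lambda^*$ in the same way. In the i.i.d.\ model, $\E[T_k^*-T_k]/n$ equals $\sum_{j\le k}\err_j(S)$.

\begin{theorem}\label{thm:dependent}
For every $S\subseteq\X$ and $k\in[n]$,
\[
\frac1n\big|\E[T_k^*-T_k]\big|\le\eta_S+\frac{\sigma+\sigma^*}{2}.
\]
\end{theorem}

\begin{proof}
Let $(F,A,G)$ belong to $S$ under $f$. Let $(\hat F,\hat A,\hat G)$ belong to the empirical distribution of the $n$ pairs $(\1_{x_i\in S},\lambda_i)$. The first two functions depend linearly on the distribution, so $\E\hat F=F$ and $\E\hat A=A$.

Given $\bm x$ and $\bm\lambda$, a position in the block of label $\ell$ goes to a uniformly random individual with that label. By the second part of Proposition~\ref{prop:curve}, $\E[T_k\mid\bm x,\bm\lambda]=n\,\hat G(k/n)$.

Fix $t$ with $F(t)=k/n$, and let $Y=\hat F(t)-F(t)$. The first part of Lemma~\ref{lem:key} gives
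\[
-\max\{Y,0\}\ \le\ \hat G(k/n)-G(k/n)-\big(\hat A(t)-A(t)\big)\ \le\ \max\{-Y,0\}.
\]
Since $\E Y=0$, both maxima have expectation $\frac12\E|Y|$. Also, $Y$ is a fixed convex combination of two of the variables $(N^{\ge\ell}-\E N^{\ge\ell})/n$, where $N^{\ge L+1}=0$. So $\E|Y|\le\sigma$, and taking expectations gives $|\E[T_k]/n-G(k/n)|\le\sigma/2$.

In the same way, $|\E[T_k^*]/n-G^*(k/n)|\le\sigma^*/2$. The second part of Lemma~\ref{lem:key}, with $I=[0,k/n]$, gives $|G^*(k/n)-G(k/n)|\le\eta_S$. Adding the three bounds proves the theorem.
\end{proof}

The bound extends to all weights $1\ge w_1\ge\dots\ge w_n\ge0$, since they are convex combinations of top-$k$ indicators and the zero vector. The additional term depends only on the overall label counts, and not on the group. If for each $\ell$ the indicators $\1_{\lambda_i\ge\ell}$ have average pairwise covariance at most $\rho\ge0$, then the Cauchy--Schwarz inequality gives $\sigma\le\sqrt{1/(4n)+\rho}$. In particular, for a fixed data set with independent labels, the bound is at most $\eta_S+1/(2\sqrt n)$.

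The next example shows that the additional term is needed, up to a factor of two. It also shows that the guarantee for single positions does not extend to fixed data sets.

\begin{proposition}\label{prop:dep-lower}
Let $n=4m$ and $k=3m$. There are a fixed data set, a group $S$, and binary predictors $f,f^*$ with $\eta_S=0$ and $\sigma=0$, such that $\E[T_k-T_k^*]/n\ge\sigma^*/4$ for every joint law of $\bm\lambda^*$ with the prescribed marginals. If the true labels are independent, then $\sigma^*=\Theta(n^{-1/2})$, and a member of $S$ holds position $k+1$ with probability $0$ under $f$ and at least $1/8$ under $f^*$.
\end{proposition}

\begin{proof}
Let $S$ consist of $2m$ individuals who surely have label $2$ under both predictors. On the other $2m$ individuals, let $f^*=(\frac12,\frac12)$, and let $f$ surely give label $2$ to $m$ of them and label $1$ to the rest. Then $\bm e_S=\bm e_\X=\bm0$ and $\sigma=0$. Under $f$, all of $S$ is in the first $k$ positions.

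Let $N$ be the number of individuals with true label $2$. Then $\E N=k$ and $\E|N-k|=n\sigma^*$. Given $N$, the expectation of $T_k^*$ is $2m\min\{1,k/N\}$. Since $N\le4m$,
\[
\E[T_k-T_k^*]=\E\left[\frac{2m}{N}\max\{N-k,0\}\right]\ge\frac12\,\E\max\{N-k,0\}=\frac{n\sigma^*}{4}.
\]
For independent labels, $N-2m\sim\mathrm{Bin}(2m,\frac12)$. So $\E|N-k|=\Theta(\sqrt n)$, and $\PP[N>k]=\frac12(1-\PP[N=k])\ge\frac14$. When $N>k$, position $k+1$ goes to a member of $S$ with probability $2m/N\ge\frac12$.
\end{proof}

\section{Conclusions and Future Work}

The multigroup error of UA ranking does not grow with the length of the list, even when it is summed over all positions. At each position, we have determined its worst-case order for all parameters. Among ranking functions that sort known labels, none has a better worst case, and no other anonymous one preserves multiaccuracy at all.

For even $L$ and interior positions, the leading constant is determined only up to a factor of $L/(L-1)$, and it would be of interest to close this gap. Our lower bounds also concern a worst-case predictor of a given bias. They place that bias on labels of very small mass, which a learning algorithm may estimate more accurately than multiaccuracy requires. The number of samples needed to learn a ranking with a given multigroup error is therefore a separate question, which we leave open.

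\begin{thebibliography}{99}

\bibitem[Campbell and Moskovitch(2026)]{campbell2026}
F.~S. Campbell and Y.~Moskovitch. Local stability of rankings. arXiv:2603.09724, 2026.

\bibitem[Colini Baldeschi et~al.(2025)]{colini2025}
R.~Colini Baldeschi, S.~Di Gregorio, S.~Fioravanti, F.~Fusco, I.~Guy, D.~Haimovich, S.~Leonardi, F.~Linder, L.~Perini, M.~Russo, C.~Sirin, and N.~Tax. Multicalibration yields better matchings. arXiv:2511.11413, 2025.

\bibitem[Collina et~al.(2026)]{collina2026}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[David and Nagaraja(2003)]{david2003}
H.~A. David and H.~N. Nagaraja. \emph{Order Statistics}. Wiley, third edition, 2003.

\bibitem[Devic et~al.(2024)]{devic2024}
S.~Devic, A.~Korolova, D.~Kempe, and V.~Sharan. Stability and multigroup fairness in ranking with uncertain predictions. In \emph{ICML}, PMLR 235:10661--10686, 2024. arXiv:2402.09326.

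\bibitem[Dwork et~al.(2019)]{dwork2019}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Learning from outcomes: Evidence-based rankings. In \emph{FOCS}, 2019.

\bibitem[Dwork et~al.(2021)]{dwork2021}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Dwork et~al.(2023)]{dwork2023}
C.~Dwork, O.~Reingold, and G.~N. Rothblum. From the real towards the ideal: Risk prediction in a better world. In \emph{FORC}, 2023.

\bibitem[Halmos(1946)]{halmos1946}
P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43, 1946.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Kallus and Zhou(2019)]{kallus2019}
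N.~Kallus and A.~Zhou. The fairness of risk scores beyond classification: Bipartite ranking and the xAUC metric. In \emph{NeurIPS}, 2019.

\bibitem[Kim et~al.(2019)]{kim2019}
M.~P. Kim, A.~Ghorbani, and J.~Zou. Multiaccuracy: Black-box post-processing for fairness in classification. In \emph{AIES}, 2019.

\bibitem[Kuiper(1960)]{kuiper1960}
N.~H. Kuiper. Tests concerning random points on a circle. \emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen, Series A}, 63:38--47, 1960.

\bibitem[Liang et~al.(2025)]{liang2025}
R.~Liang, J.~A. Soloff, R.~F. Barber, and R.~Willett. Assumption-free stability for ranking problems. arXiv:2506.02257, 2025.

\bibitem[Robbins(1955)]{robbins1955}
H.~Robbins. A remark on Stirling's formula. \emph{American Mathematical Monthly}, 62:26--29, 1955.

\bibitem[R\"uschendorf(2009)]{ruschendorf2009}
L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

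\bibitem[Singh et~al.(2021)]{singh2021}
A.~Singh, D.~Kempe, and T.~Joachims. Fairness in ranking under uncertainty. In \emph{NeurIPS}, 2021. arXiv:2107.06720.

\end{thebibliography}

\appendix

\section{Proofs of the Key Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $F(t)=u$. By Proposition~\ref{prop:curve}, $G(u)=A(t)$ and $G^*(F^*(t))=A^*(t)$. Hence
\[
H(u)=\big(A^*(t)-A(t)\big)-\big(G^*(F^*(t))-G^*(F(t))\big).
\]
Since $G^*$ is nondecreasing and $1$-Lipschitz, the second bracket equals $\theta\cdot(F^*(t)-F(t))$ for some $\theta\in[0,1]$. This proves the first part.

For the second part, let $R_A$ and $R_F$ be the ranges of $A^*-A$ and $F^*-F$ on $[0,L]$. The function $A^*-A$ is linear between integers, and at the integer $j$ it equals the sum of the last $j$ entries of $\bm e_S$. Up to sign, the differences of these values are exactly the sums of $\bm e_S$ over intervals of labels. So $R_A$ is an interval of length $\K{\bm e_S}$. Likewise, $R_F$ is an interval of length $\K{\bm e_\X}$. It contains $0$, so $\theta z\in R_F$ for all $z\in R_F$ and $\theta\in[0,1]$.

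Every $u\in[0,1]$ equals $F(t)$ for some $t$, by continuity. By the first part, all values of $H$ therefore lie in $\{a-z:a\in R_A,\ z\in R_F\}$, an interval of length $\eta_S$. Thus $|H(v)-H(u)|\le\eta_S$ for all $u,v$. Finally, the slopes of $G$ and $G^*$ both lie in $[0,1]$, so $|H(v)-H(u)|\le|v-u|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
The function $b_k$ strictly increases up to $(k-1)/(n-1)$ and strictly decreases afterwards. So the $I_y$ are nested intervals, and $|I_y|$ decreases continuously from $1$ to $0$ as $y$ goes from $0$ to $\beta$. For any interval $J$ with $|J|\le\eta$,
\[
\int_Jb_k(u)\,du=\int_0^\beta|J\cap I_y|\,dy\le\int_0^\beta\min\{\eta,|I_y|\}\,dy .
\]
Equality holds when $J$ is the superlevel set of length $\min\{\eta,1\}$. This proves the first part.

For the second part, $Q_{n,k}\le1$ because $nb_k$ is a density. Also $Q_{n,k}(\eta)\le n\beta\eta$, so it suffices to show that $\beta\le\kappa_{n,k}$. For $k\in\{1,n\}$, both sides equal $1$. Otherwise, let $M=n-1$ and $j=k-1$, so that $0<j<M$. \citet{robbins1955} showed that $a!=\sqrt{2\pi a}\,(a/e)^ae^{\rho_a}$ with $\frac1{12a+1}<\rho_a<\frac1{12a}$ for all integers $a\ge1$. In particular, $\rho_M<\rho_j$ and $\rho_{M-j}>0$, so
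\[
\beta=\binom Mj\frac{j^j(M-j)^{M-j}}{M^M}\le\sqrt{\frac{M}{2\pi j(M-j)}}\le\sqrt{\frac{4n}{2\pi k(n+1-k)}}\le\kappa_{n,k}.
\]
The middle inequality uses $j\ge k/2$ and $M-j\ge(n+1-k)/2$.

For the third part, the variance of the $\mathrm{Beta}(k,n+1-k)$ distribution is
\[
\nu=\frac{k(n+1-k)}{(n+1)^2(n+2)}\le\min\left\{\frac1{4n},\ \frac1{(n\kappa_{n,k})^2}\right\}.
\]
Chebyshev's inequality, applied to the interval of length $\eta$ centered at the mean, gives $Q_{n,k}(\eta)\ge1-4\nu/\eta^2$. The first bound on $\nu$ yields $Q_{n,k}(\eta)\ge1-1/(n\eta^2)$. The second yields $Q_{n,k}(4/(n\kappa_{n,k}))\ge3/4$, and the last claim follows by concavity and monotonicity.
\end{proof}

\end{document}
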